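\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\noindent{\it Proof. --- }}{\hfill\rule{1.3mm}{2mm}\par\medskip}

\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\bH}{\mathbb H}
\newcommand{\bK}{\mathbb K}
\newcommand{\bE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\pr}{\mathsf P}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{trace}

\begin{document}

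\title{Markov spectra of matrix Brownian motions\\ and Clifford algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Brownian motions on symmetric matrices made of $n\times n$ independent blocks with
arbitrary covariances, no off-diagonal block having a fixed null vector. Suppose that $n\geq 20$ and
that the spectrum can be read from $D$ functions of the matrix, of class $C^1$ on some open set, which
form a Markov process. We show that, after deleting at most $100D/n$ block rows and columns, the
matrix is a direct sum of multiples of Brownian motions from the ten Altland--Zirnbauer classes, the
classes attached to Clifford algebras. For exchangeable blocks of size $k$ and $n\geq 50k+13$, this
gives the list of all Markov spectra. In contrast, when the entries are not required to be
independent, every singular Riemannian foliation of a round sphere with closed leaves is the
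isospectral partition of a space of matrices with a Markov spectrum.
\end{abstract}

\section{Introduction}

Dyson \cite{DysonBM} discovered that the eigenvalues of a Brownian motion on real symmetric, Hermitian
or quaternionic matrices form a diffusion process by themselves. The same is true for singular values
of rectangular matrices, see Bru \cite{Bru}, and more generally in the ten classes of Altland and
Zirnbauer \cite{AZ}, see Katori and Tanemura \cite{KT}. Bakry and Zani \cite{BZ} looked for further
examples among matrices with entries in an algebra. For the standard Clifford algebras they computed
the generator of the characteristic polynomial, and found Dyson's three processes again, arranged
according to Bott's periodicity. They pointed out that the very existence of a spectral diffusion
depends on the structure of the algebra. Some octonionic models were then studied by Li \cite{Li}; see
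also Forrester \cite{Forrester}.

This leaves open the converse problem: which structures on the entries give a Markov spectrum? The
classifications of Dyson \cite{Dyson3}, of Heinzner, Huckleberry and Zirnbauer \cite{HHZ} and of
Kitaev \cite{Kitaev} do not answer it, since they start from symmetries. The negative results that we
know of concern particular processes: $2\times2$ matrices with a modified variance (Fukushima, Tanida
and Yano \cite{FTY}), three consecutive minors (Adler, Nordenstam and van Moerbeke \cite{ANvM}), or
kinetic Brownian motion (Perruchaud \cite{Perruchaud}). Moreover, when the spectrum is not Markov, one
may still hope to close the equations by attaching a few more variables to each eigenvalue.

In this paper we treat both questions for matrices with independent entries. The entries are
$k\times k$ real blocks, there are $n\times n$ of them, and each one has its own covariance, possibly
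singular. We only ask that no off-diagonal entry has a fixed null vector; this allows entries which
range over any unital algebra acting on itself, but excludes band matrices. Let $\delta$ be the least
number of functions of the matrix, of class $C^1$ on some open set, which determine the spectrum and
form a Markov process. Say that the matrix is of Clifford type if it is a direct sum of scalar
multiples of independent Altland--Zirnbauer Brownian motions, each of which may be repeated. Our main
result, Theorem~\ref{thm.main}, is that for $n\geq20$ \emph{the matrix becomes of Clifford type after
the deletion of at most $100\,\delta/n$ block rows and columns}. The order $\delta/n$ is optimal. No
invariance is assumed: the symmetry group, the associativity and the periodicity all come out of the
Markov property.

When the entries are also exchangeable, we get a dichotomy (Theorem~\ref{thm.dicho}). Either the
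matrix is of Clifford type and $\delta\leq nk$, or $\delta\geq\binom{\lfloor n/5\rfloor}{2}$. The
second case occurs for the octonions and all the later Cayley--Dickson algebras, so that for them
there is no analogue of Dyson's process with $o(n^2)$ variables. For $n\geq50k+13$, we obtain the
complete list of the exchangeable models whose spectrum is Markov.

The situation is quite different for general linear spaces of matrices. We show in
Theorem~\ref{thm.univ} that the spectral processes which are Markov from every starting point, with a
common transition law, correspond exactly to the algebras of polynomials which contain $\|x\|^2$ and
are stable under the Laplace operator. By the work of Mendes and Radeschi \cite{MR1,MR2}, these
algebras describe the partitions of round spheres into equidistant submanifolds. Every such partition
is therefore a linear section of the partition of symmetric matrices into conjugacy classes. In
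particular, there are Markov spectra which do not come from the orbits of any group of isometries.

Following \cite{BZ}, we work with the characteristic polynomial and the carr\'e du champ operator.
The Markov property bounds the number of independent functions that the carr\'e du champ can produce
from the eigenvalues. Near a block diagonal matrix, each pair of blocks produces one such function,
unless a certain double pole vanishes. The vanishing of this pole leads to an identity of degree four,
which turns out to be an associative law for a triple product on the entries.

Section~\ref{sec.ext} translates the Markov property into a statement on polynomials.
Section~\ref{sec.ten} recalls the ten classes and studies their direct sums. The expansion near block
diagonal matrices is carried out in Section~\ref{sec.gamma}, and the identity of degree four is solved
in Section~\ref{sec.triple}. The results on independent entries are proved in Section~\ref{sec.main}.
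Finally, Section~\ref{sec.univ}, which only depends on Section~\ref{sec.ext}, deals with general
linear spaces of matrices.

\section{Markov extensions of the spectrum and their algebras\label{sec.ext}}

Let $\Sym_N$ be the space of real symmetric $N\times N$ matrices. Let $V\subset\Sym_N$ be a linear
subspace with an arbitrary scalar product $\langle\cdot,\cdot\rangle$, and let $(B_t)$ be the standard
Brownian motion of $V$ started at $0$. Every centered Brownian motion on $\Sym_N$, whatever its
covariance, is of this form. We write $\Delta$ for the Laplace operator of $V$ and
$$\Gamma(f,g)=\frac12\big(\Delta(fg)-f\Delta g-g\Delta f\big)=\langle\nabla f,\nabla g\rangle$$
for its carr\'e du champ, see \cite{BGL}. Spectra are counted with multiplicities, so that the
spectrum of $M$ carries the same information as the power sums $p_j(M)=\tr M^j$, $1\leq j\leq N$.
Algebras of polynomials always contain the constants. Such an algebra is stable under $\Gamma$ as soon
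as it is stable under $\Delta$.

\begin{definition}\label{def.ext}
A Markov extension of the spectrum is a Borel map $F:V\to\bR^D$, of class $C^1$ on some non empty open
set, such that
\begin{enumerate}
\item each $p_j$ is almost everywhere equal to a Borel function of $F$,
\item $(F(B_t))_{t>0}$ is a Markov process in its own filtration, not necessarily homogeneous in time.
\end{enumerate}
We denote by $\delta(B)$ the least possible value of $D$.
\end{definition}

One always has $\delta(B)\leq\dim V$, and $\delta(B)\leq N$ when the spectrum itself is Markov. Some
regularity of $F$ is needed, since $V$ is Borel isomorphic to $\bR$.

\begin{proposition}\label{prop.alg}
Let $F:V\to\bR^D$ be a Markov extension. There is an algebra $\cA$ of polynomials on $V$, stable under
$\Delta$ and containing all the $p_j$, whose elements are almost everywhere equal to functions of $F$.
At every point of $V$, the gradients of the elements of $\cA$ span a space of dimension at most $D$.
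\end{proposition}

\begin{pf}
Let $\cA$ be the set of polynomials $f$ such that, for every $c>0$, the function $f(c\,\cdot)$ is
almost everywhere equal to a Borel function of $F$. It is an algebra, and it contains the homogeneous
polynomials $p_j$. It is stable under dilations, hence under the Euler operator
$\langle M,\nabla\rangle$.

We adapt an argument of Burke and Rosenblatt \cite{BR} for reversible chains. Fix $f\in\cA$ and
$t,h>0$. The process $Y_u=B_{te^{2u}}/\sqrt{te^{2u}}$, $u\in\bR$, is the stationary Ornstein--Uhlenbeck
process, with generator $\Delta-\langle M,\nabla\rangle$ and semigroup $(T_h)$. Given $Y_0$, the
variables $f(Y_{-h})$ and $f(Y_h)$ are independent, and by reversibility both have mean $T_hf(Y_0)$.
They are also functions of $F(B_{te^{-2h}})$ and $F(B_{te^{2h}})$, so they are independent given
$F(B_t)$. Therefore
$$\bE\big[T_hf(Y_0)^2\big]=\bE\big[f(Y_{-h})f(Y_h)\big]
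=\bE\Big[\bE\big[T_hf(Y_0)\mid F(B_t)\big]^2\Big].$$
It follows that $T_hf(B_t/\sqrt t)$ is almost surely a function of $F(B_t)$. Since $t$ is arbitrary,
$T_hf\in\cA$. Differentiating at $h=0$, in the finite dimensional space of polynomials of degree at
most $\deg f$, we get $\Delta f\in\cA$.

On some open set, $F$ is $C^1$ with constant rank $D'\leq D$. In suitable local coordinates it only
depends on the first $D'$ of them. The same holds for any $f\in\cA$, almost everywhere and then
everywhere by continuity. So the minors of order $D+1$ formed with gradients of elements of $\cA$
vanish on an open set. Being polynomials, they vanish on $V$.
\end{pf}

We shall use several times the following observation. If the matrices $M_0,\dots,M_r$ have size less
than $K$, then the spectrum of
\begin{equation}\label{eq.digits}
M_0\oplus M_1^{\oplus K}\oplus\dots\oplus M_r^{\oplus K^r}
\end{equation}
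determines the spectrum of each $M_u$: it is enough to write the multiplicities in base $K$. The next
lemma allows us to replace an arbitrary covariance by the one given by the trace.

\begin{lemma}\label{lem.iso}
Let $C$ be the positive operator on $V$ defined by $\tr(MM')=\langle CM,M'\rangle$. For
$\varepsilon>0$ small enough, set
$$R=\big(C^{-1}-(N+1)\varepsilon^2\big)^{1/2},\qquad
\widetilde M=R(M)\oplus(\varepsilon M)^{\oplus(N+1)}.$$
Then $\tr\widetilde M^2=\|M\|^2$, and the spectrum of $\widetilde M$ determines that of $M$. Any
algebra $\cA$ which is stable under $\Delta$ and contains the $p_j$ also contains the polynomials
$\tr\widetilde M^j$, and in particular $\|M\|^2$.
\end{lemma}

\begin{pf}
The first two assertions follow from $CR^2+(N+1)\varepsilon^2C=\Id$ and from~\eqref{eq.digits}. Since
$\Gamma(\langle C^iM,M\rangle,p_2)=4\langle C^{i+1}M,M\rangle$, the algebra $\cA$ contains
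$\langle C^iM,M\rangle$ for all $i\geq1$. As $C$ is invertible, $S=\log R$ is a polynomial in $C$
without constant term, and so $\langle SM,M\rangle\in\cA$. The derivation
$f\mapsto\frac12\Gamma(\langle SM,M\rangle,f)=\langle SM,\nabla f\rangle$ thus preserves $\cA$. It also
preserves degrees, and its exponential is $f\mapsto f\circ R$. Hence $p_j\circ R\in\cA$.
\end{pf}

\section{Symmetric matrices of Clifford type\label{sec.ten}}

Let $\bK$ be one of $\bR,\bC,\bH$. We regard $M_r(\bK)$ as an algebra of real matrices acting on
$\bK^r$, so that transposition is the usual adjoint. Let $\chi_{r,s}(\bK)\subset M_{r+s}(\bK)$ be the
space of matrices whose two diagonal blocks, of sizes $r,s\geq 1$, vanish. We call \emph{elementary}
the spaces $\cT$ in the following table.

$$\begin{tabular}{|c|c|c|c|c|}\hline
class& $\cT$& acting on& $\beta$& algebra\\\hline\hline
D& $iM_r(\bR)$& $\bC^r$&2& $Cl(1)$\\\hline
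DIII& $jM_r(\bC)$& $\bH^r$&4& $Cl(2)$\\\hline
AII& $M_r(\bH)$& $\bH^r$&4& $Cl(3)$\\\hline
CII& $\chi_{r,s}(\bH)$& $\bH^{r+s}$&4& $Cl(4)$\\\hline
C& $iM_r(\bH)\subset M_{2r}(\bC)$& $\bC^{2r}$&2& $Cl(5)$\\\hline
CI& antilinear maps& $\bC^r$&1& $Cl(6)$\\\hline
AI& $M_r(\bR)$& $\bR^r$&1& $Cl(7)$\\\hline
BDI& $\chi_{r,s}(\bR)$& $\bR^{r+s}$&1& $Cl(8)$\\\hline\hline
A& $M_r(\bC)$& $\bC^r$&2& $Cl(1)\otimes\bC$\\\hline
AIII& $\chi_{r,s}(\bC)$& $\bC^{r+s}$&2& $Cl(2)\otimes\bC$\\\hline
\end{tabular}$$

Here $Cl(p)$ is the Clifford algebra with $p$ generators of square $-1$, as in \cite{BZ}. In an
irreducible representation, the odd part of the algebra in the last column becomes a space of the
corresponding line. This explains our terminology and will not be used in the proofs. An
\emph{Altland--Zirnbauer Brownian motion} is the standard Brownian motion, for the norm $\tr M^2$, of
the space $\cT^{\rm sym}$ of symmetric elements of an elementary space.

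\begin{definition}\label{def.cliff}
The Brownian motion $B$ is of Clifford type if, after a fixed orthogonal change of basis,
\begin{equation}\label{eq.cliff}
B_t=\bigoplus_\alpha\bigoplus_j c_{\alpha j}\,B_t^\alpha,
\end{equation}
where the $B^\alpha$ are independent Altland--Zirnbauer Brownian motions and the $c_{\alpha j}$ are
non zero real numbers. The empty matrix is considered to be of Clifford type.
\end{definition}

The next lemma is a form of Wall's classification of graded algebras \cite{Wall}. We include the
short proof. A product of spaces of matrices always means the linear span of the products.

\begin{lemma}\label{lem.wall}
Let $\cT\subset M_N(\bR)$ be a linear space, stable under transposition, with $\cT^3\subset\cT$, and
whose elements have no common null vector. Consider any orthogonal decomposition of $\bR^N$ into
irreducible invariant subspaces. In suitable orthonormal bases of these subspaces,
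$$\cT=\Big\{\bigoplus_\alpha\bigoplus_j\epsilon_{\alpha j}\,a_\alpha\ :\ a_\alpha\in\cT_\alpha\Big\},$$
where the $\cT_\alpha$ are elementary and $\epsilon_{\alpha j}=\pm1$.
\end{lemma}

\begin{pf}
The matrices $(b+a)\oplus(b-a)$, with $b\in\cT^2$ and $a\in\cT$, form an algebra $\cC$ which is stable
under transposition. It is therefore a product of algebras $M_r(\bK)$, and each of our irreducible
subspaces is the standard module $\bK^r$ of one factor. Exchanging the two summands is an involutive
automorphism $\theta$ of $\cC$ which commutes with transposition. Its eigenspace for $-1$, the odd
part, is a copy of $\cT$ and generates $\cC$.

If $\theta$ exchanges two factors, the odd part of their product is $\{(a,-a):a\in M_r(\bK)\}$, and it
acts by $a$ or by $-a$ on the two standard modules. This gives AI, A and AII.

If $\theta$ preserves a factor $M_r(\bK)$, it acts non trivially on it. By the Skolem--Noether theorem
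and polar decomposition, it is the conjugation by a unitary $u$, or possibly an antiunitary $u$ when
$\bK=\bC$. We may assume that $u^2=\pm1$, and that $u^2=1$ in the complex linear case. A linear $u$
with $u^2=1$ gives BDI, AIII and CII. A linear $u$ with $u^2=-1$ gives CI for $\bK=\bR$ and DIII for
$\bK=\bH$. An antiunitary $u$ gives D if $u^2=1$ and C if $u^2=-1$.
\end{pf}

We need the following classical facts about the spaces $\cT^{\rm sym}$, see \cite{AZ,Helgason,KT}.
Two elements with the same spectrum are conjugate by an orthogonal matrix which normalizes $\cT$, and
every element is conjugate in this way to an element of a fixed linear space of commuting matrices.
These are the usual normal forms: diagonalization, singular value decomposition and their variants. In
particular, the spectrum of an Altland--Zirnbauer Brownian motion is Markov.

In Dyson's classes AI, A and AII, a generic element has eigenvalues $x_1,\dots,x_l$. In the seven
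other classes, its non zero eigenvalues are $\pm x_1,\dots,\pm x_l$. Each has multiplicity $\beta$. We
call the $x_i$ the \emph{radial variables}. Up to the choice of order and signs, their law is
equivalent to the Lebesgue measure, and in the two cases respectively
\begin{equation}\label{eq.drift}
\Delta x_i=\sum_{j\neq i}\frac1{x_i-x_j},\qquad
\Delta x_i=\frac\gamma{x_i}+\sum_{j\neq i}\frac{x_i}{x_i^2-x_j^2},
\end{equation}
for some constant $\gamma$.

In the situation~\eqref{eq.cliff}, let $\nu_\alpha$ be the multiset formed by the $c_{\alpha j}$, each
repeated $\beta$ times, together with their opposites if $B^\alpha$ is not in a Dyson class. The non
zero spectrum of $B_t$ is then the union of the multisets $x_{\alpha i}\,\nu_\alpha$, where the
$x_{\alpha i}$ are the radial variables of $B_t^\alpha$.

\begin{proposition}\label{prop.sums}
If $B$ is of Clifford type, then $\delta(B)\leq N$. If moreover each $B^\alpha$ has at least two
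radial variables, then the spectrum of $B$ is Markov if and only if
\begin{enumerate}
\item[(i)] $\nu_\alpha\neq c\,\nu_{\alpha'}$ for all $\alpha\neq\alpha'$ and all real $c$,
\item[(ii)] $\nu_\alpha\neq-\nu_\alpha$ whenever $B^\alpha$ is in a Dyson class.
\end{enumerate}
\end{proposition}

\begin{pf}
The list of the spectra of the $B^\alpha$ is a Markov extension with at most $N$ coordinates. Assume
(i) and (ii). At a fixed time, the $x_{\alpha i}$ almost surely lie in different cosets of the
countable multiplicative group generated by $-1$ and the $c_{\alpha j}$. The spectrum of $B_t$ then
determines each multiset $x_{\alpha i}\nu_\alpha$. This multiset determines $\alpha$ and
$|x_{\alpha i}|$, and also the sign of $x_{\alpha i}$ in a Dyson class. So the spectrum of $B_t$ is
almost surely equivalent to the above list, and it is Markov.

Conversely, if (i) fails, let $\sigma$ replace $(x_{\alpha1},x_{\alpha'1})$ by
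$(x_{\alpha'1}/c,\,cx_{\alpha1})$. If (ii) fails, let $\sigma$ replace $x_{\alpha1}$ by
$-x_{\alpha1}$. In both cases $\sigma$ preserves the spectrum. If the spectrum were Markov, then by
Proposition~\ref{prop.alg} the functions $\Delta p_j$ and $\Gamma(p_i,p_j)$, which are continuous in
$x=(x_{\alpha i})$, would be invariant under $\sigma$. For generic $x$, the eigenvalue
$\lambda=c_{\alpha1}x_{\alpha1}$ is given by the same analytic function of $p_1,\dots,p_N$ near $x$ and
near $\sigma x$. So $\Delta\lambda$ would have the same value at these two points. But
by~\eqref{eq.drift}, when $x_{\alpha2}$ tends to $x_{\alpha1}$, the other variables being fixed and
generic, the first value is unbounded and the second one is bounded.
\end{pf}

\section{The carr\'e du champ of the eigenvalues near block diagonal matrices\label{sec.gamma}}

From now on, and until the end of Section~\ref{sec.main}, $N=nk$ and the \emph{entries} $M_{ij}$,
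$1\leq i,j\leq n$, of a matrix are its $k\times k$ blocks. Let $\cS_{ij}$ be the space of the values of
$M_{ij}$ for $M\in V$, so that $\cS_{ji}=\cS_{ij}^T$.

\begin{definition}\label{def.entries}
The Brownian motion $B$ has independent entries if the processes $B_{ij}$, $i\leq j$, are independent.
It is fully coupled if, for every ordered pair $i\neq j$, the elements of $\cS_{ij}$ have no common
null vector. It is exchangeable if its law is invariant under simultaneous permutations of the $n$
rows and the $n$ columns.
\end{definition}

Full coupling implies, by transposition, that the ranges of the elements of $\cS_{ij}$ span $\bR^k$.
It holds for instance when each $\cS_{ij}$, $i\neq j$, contains an invertible matrix. Nothing is
assumed on the diagonal entries.

In this section and the next one, $B$ has independent entries, is fully coupled, and
$\|M\|^2=\tr M^2$. We identify an element of $\cS_{ij}$ with an $N\times N$ matrix having only one non
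zero entry. Let $\pr$ be the orthogonal projection of $M_N(\bR)$ onto $\bigoplus_{i,j}\cS_{ij}$, for the
scalar product $\tr(ab^T)$. It acts entry by entry, commutes with transposition, and projects $\Sym_N$
onto $V$. For $I\subset\{1,\dots,n\}$, let $V_I$ be the space of principal submatrices with indices in
$I$. We say that $I$ is \emph{good} if
\begin{equation}\label{eq.good}
\pr(X^3)\,X=X\,\pr(X^3)\qquad\hbox{for all }X\in V_I,
\end{equation}
and \emph{bad} otherwise. A subset of a good set is good.

For each $I$ with at least two elements, fix a connected component $U_I$ of the dense open subset of
$V_I$ where the rank and the number of distinct eigenvalues are both maximal. It is an open cone. On
$U_I$, the distinct eigenvalues $\lambda_a$ and the spectral projections $\Pi_a$ are analytic, the
multiplicities $m_a$ are constant, and each $\lambda_a$ vanishes either everywhere or nowhere.
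Differentiating $X\Pi_a=\lambda_a\Pi_a$ in a direction $\xi\in V_I$ gives
\begin{equation}\label{eq.first}
\Pi_a\xi\Pi_a=(\partial_\xi\lambda_a)\,\Pi_a,\qquad m_a\nabla\lambda_a=\pr(\Pi_a).
\end{equation}

\begin{lemma}\label{lem.bad}
If $I$ is bad, there are two non zero eigenvalues $\lambda_a,\lambda_e$ on $U_I$ such that
$\lambda_e/\lambda_a$ is not constant and $\Gamma(\lambda_a,\lambda_e)$ is not identically zero.
\end{lemma}

\begin{pf}
Suppose not. Group the non zero eigenvalues into classes of proportional functions, and choose one
representative in each class. The gradients of the representatives are pairwise orthogonal. Moreover
$\|X\|^2=\sum\kappa_a\lambda_a^2$, the sum being over the representatives, with constants $\kappa_a>0$.
Thus $X=\sum\kappa_a\lambda_a\nabla\lambda_a$. Euler's relation
$\langle X,\nabla\lambda_a\rangle=\lambda_a$ then gives $\Gamma(\lambda_a,\lambda_a)=1/\kappa_a$. So
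$\Gamma(\lambda_a,\lambda_b)$ is constant for every pair of eigenvalues.

Set $h_{abc}=\nabla^2\lambda_a(\nabla\lambda_b,\nabla\lambda_c)$. It is symmetric in $(b,c)$.
Differentiating $\Gamma(\lambda_a,\lambda_b)$ along $\nabla\lambda_c$ shows that it is antisymmetric in
$(a,b)$. Hence it vanishes. Now fix $X\in U_I$ and let
$\xi=\pr(X^3)=\sum_am_a\lambda_a^3\nabla\lambda_a$. We have $\nabla^2\lambda_a(\xi,\xi)=0$ for all $a$.
Differentiating $\|X+s\xi\|^2=\sum_am_a\lambda_a(X+s\xi)^2$ twice at $s=0$, we find
$$\|\xi\|^2=\sum_am_a(\partial_\xi\lambda_a)^2=\sum_a\frac{(\tr\Pi_a\xi)^2}{m_a}.$$
The last sum is the squared norm of the projection of $\xi$ on the span of the $\Pi_a$. So $\xi$ lies
in this span and commutes with $X$. The polynomial identity~\eqref{eq.good} therefore holds on $U_I$,
and hence on $V_I$.
\end{pf}

Let now $I$ and $J$ be disjoint, each with at least two elements, and write an element of
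$V_{I\cup J}$ as
$$M=\begin{pmatrix}X&W\\ W^T&Y\end{pmatrix},\qquad \|M\|^2=\|X\|^2+\|Y\|^2+2\|W\|^2 .$$
Take $X\in U_I$ and $Y\in U_J$, and denote by $\mu_b$ and $\Pi'_b$ the eigenvalues and spectral
projections of $Y$. Fix $a$ and $b$, and suppose that
$$G=(\lambda_a-Y)^{-1},\qquad G'=(\mu_b-X)^{-1}$$
exist. For small $W$, let $\phi$ be the sum of the eigenvalues of $M$ which are close to $\lambda_a$,
and $\psi$ the sum of those which are close to $\mu_b$. These functions are analytic in $(X,Y,W)$, and
second order perturbation theory gives
\begin{equation}\label{eq.second}
\begin{aligned}
\phi&=m_a\lambda_a(X)+\tr(\Pi_aWGW^T)+O(\|W\|^3),\\
\psi&=m'_b\mu_b(Y)+\tr(\Pi'_bW^TG'W)+O(\|W\|^3).
\end{aligned}
\end{equation}
Set $\xi=\pr(\Pi_a)$ and $\zeta=\pr(\Pi'_b)$. Adding the contributions of the derivatives in $X$, in $Y$
and in $W$, we get $\Gamma(\phi,\psi)=Q+O(\|W\|^3)$, where
\begin{equation}\label{eq.Q}
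\begin{aligned}
Q(X,Y;W)={}&\tr(\Pi'_bW^TG'\xi G'W)+\tr(\Pi_aWG\zeta GW^T)\\
&+2\big\langle\pr(\Pi_aWG),\pr(G'W\Pi'_b)\big\rangle .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem.pole}
If $I$ is bad, one can choose non zero eigenvalues $\lambda_a$ and $\mu_b$ such that, for almost every
$(X,Y)\in U_I\times U_J$, the quadratic form $Q(X,Y;\cdot)$ is defined and is not zero.
\end{lemma}

\begin{pf}
Take $a$ and $e$ as in Lemma~\ref{lem.bad}, and consider the functions
$$\Gamma(\lambda_a,\lambda_e)(X),\qquad\Pi_e(X)\,WY,\qquad
\lambda_e(X)\mu_c(Y)-\lambda_a(X)\mu_{c'}(Y),$$
where $\mu_c,\mu_{c'}$ run over the non zero eigenvalues of $Y$. They are analytic in $(X,Y,W)$ on a
connected set, and none of them is identically zero. For the second one, this is because, by full
coupling, the ranges of the matrices $W$ span the space on which $X$ acts, and the ranges of the
matrices $Y$ span the space on which $Y$ acts. For the last ones, it is because $\lambda_e/\lambda_a$
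is not constant. Choose $(X,Y,W)$ where none of them vanishes. Then choose $b$ such that $\mu_b\neq0$
and $\Pi_eW\Pi'_b\neq0$.

Replace $Y$ by $tY$, $t>0$. In~\eqref{eq.Q}, this only changes $G$ into $(\lambda_a-tY)^{-1}$ and $G'$
into $(t\mu_b-X)^{-1}$. So $Q(X,tY;W)$ is a rational function of $t$. At the non zero real point
$t_0=\lambda_e/\mu_b$, the matrix $G$ is regular, by our choice of $X$ and $Y$, and $G'$ has the polar
part $\Pi_e/(t\mu_b-\lambda_e)$. Only the first term of~\eqref{eq.Q} can have a double pole there, and
by~\eqref{eq.first}
$$\lim_{t\to t_0}(t\mu_b-\lambda_e)^2\,Q(X,tY;W)
=m_a\,\Gamma(\lambda_a,\lambda_e)\,\|\Pi_eW\Pi'_b\|^2\neq0 .$$
The rational function is thus non zero for some $t>0$. Since
$\det(\lambda_a-Y)^2\det(\mu_b-X)^2\,Q$ is analytic on $U_I\times U_J$, the lemma follows.
\end{pf}

\begin{proposition}\label{prop.count}
Let $I_1,\dots,I_r$ be disjoint sets of indices, each with at least two elements, and suppose that
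$I_1,\dots,I_m$ are bad. At some point of $V$, the gradients of the polynomials $p_j$ and
$\Gamma(p_i,p_j)$ span a space of dimension at least
$$\binom m2+m(r-m).$$
\end{proposition}

\begin{pf}
This is the number of pairs $(u,v)$ with $u\leq m$ and $u<v\leq r$. For each of them,
Lemma~\ref{lem.pole} applied to $(I_u,I_v)$ provides two eigenvalues and a form $Q_{uv}$. Choose
$X_u\in U_{I_u}$, $1\leq u\leq r$, such that the non zero spectra of the $X_u$ are pairwise disjoint and
all the forms $Q_{uv}(X_u,X_v;\cdot)$ are non zero. Almost every choice will do. Let $M_0$ be the block
diagonal matrix with blocks $X_1,\dots,X_r$, and with a zero block on the remaining indices.

Near $M_0$, let $\phi_{uv}$ and $\psi_{uv}$ be the sums of the eigenvalues of $M\in V$ which are close
to the chosen eigenvalue of $X_u$ and of $X_v$ respectively. Each is a contour integral
$\frac1{2i\pi}\oint zP'(z)/P(z)\,dz$, where $P$ is the characteristic polynomial of $M$, and so is an
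analytic function of $p_1,\dots,p_N$. By the chain rule, $g_{uv}=\Gamma(\phi_{uv},\psi_{uv})$ is an
analytic function of the $p_j$ and the $\Gamma(p_i,p_j)$. It is therefore enough to find a point where
the gradients of the $g_{uv}$ are linearly independent.

Let $W$ be the part of $M$ outside the diagonal blocks. The function $\phi_{uv}$ has an
expansion as in~\eqref{eq.second}, with one quadratic term for each block $W_{uw}$, $w\neq u$, and this
term only depends on $X_u$, $X_w$ and $W_{uw}$. The same holds for $\psi_{uv}$, with $v$ in place of
$u$. In $\Gamma(\phi_{uv},\psi_{uv})$, the derivatives with respect to blocks other than $X_u$, $X_v$
and $W_{uv}$ thus contribute $O(\|W\|^3)$. Hence
$$g_{uv}(M_0+W)=Q_{uv}(X_u,X_v;W_{uv})+O(\|W\|^3).$$
Fix $W$ such that all these quadratic terms are non zero. At the point $M_0+sW$, the matrix of the
derivatives of the $g_{uv}$ in the directions $W_{u'v'}$ is $2s$ times an invertible diagonal matrix,
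up to $O(s^2)$. It is invertible for small $s\neq0$.
\end{pf}

\section{The triple product of the entries\label{sec.triple}}

We keep the assumptions of Section~\ref{sec.gamma}, and we suppose moreover that \emph{$n\geq7$ and
every set of five indices is good}. A \emph{walk} is a sequence of indices $(i_0,\dots,i_r)$ in which
consecutive indices are distinct, and a \emph{path} is a walk in which all the indices are distinct.
Matrices $a_1,\dots,a_r$ \emph{follow} the walk if $a_u\in\cS_{i_{u-1}i_u}$ for each $u$. By full
coupling, for $i\neq j$ and a $k\times k$ block $u$, each of the relations $u\,\cS_{ij}=0$ and
$\cS_{ij}\,u=0$ implies $u=0$. We refer to this as cancellation.

\begin{lemma}\label{lem.ident}
The following identities hold.
\begin{enumerate}
\item If $a,b,c,d$ follow a path, then
\begin{equation}\label{eq.assoc}\pr(abc)\,d=a\,\pr(bcd).\end{equation}
\item If $a^T,c,d$ follow a path, then
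\begin{equation}\label{eq.back}\pr(aa^Tc)\,d=a\,\pr(a^Tcd).\end{equation}
\item If $h\in\cS_{ii}$ and $a,b,c$ follow a path starting at $i$, then
\begin{equation}\label{eq.loop}\pr(hab)\,c=h\,\pr(abc).\end{equation}
\item If $a,b,c,d$ follow $(i,j,l,i,m)$, where $i,j,l,m$ are distinct, then
\begin{equation}\label{eq.tri}\pr(abc+c^Tb^Ta^T)\,d=a\,\pr(bcd)+c^T\pr(b^Ta^Td).\end{equation}
\end{enumerate}
\end{lemma}

\begin{pf}
In each case, let $X$ be the symmetric matrix whose only non zero entries are the given ones and their
transposes. Read~\eqref{eq.good} at the position where both sides of the stated identity sit. This
gives~\eqref{eq.assoc}, \eqref{eq.loop} and~\eqref{eq.tri} directly. In the second case it gives
$$\pr(aa^Tc+cc^Tc+cdd^T)\,d=a\,\pr(a^Tcd)+c\,\pr(c^Tcd+dd^Td),$$
and we subtract the same relation for $a=0$.
\end{pf}

We first show that $\pr$ acts on triple products as a multiplication by a fixed matrix. This step is
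analogous to the factorization of maps of order zero by Winter and Zacharias \cite{WZ}.

\begin{lemma}\label{lem.H}
There is a block diagonal, symmetric, positive definite matrix $H$, which commutes with all the
$\cS_{ij}$, $i\neq j$, such that
\begin{equation}\label{eq.H}
cde=H\,\pr(cde)
\end{equation}
whenever $c,d,e$ follow a path. For every path $(i,l,m,p)$, one has
$\cS_{il}\cS_{lm}\cS_{mp}=H\cS_{ip}$. The matrix $H$ belongs to the algebra generated by the
$\cS_{ij}$, $i\neq j$.
\end{lemma}

\begin{pf}
Let $c,d,e$ follow the path $(i,l,m,p)$ and let $j$ be a fifth index. For $a\in\cS_{ij}$,
equations~\eqref{eq.assoc} and~\eqref{eq.back} give
$$aa^T\pr(cde)=a\,\pr(a^Tcd)\,e=\pr(aa^Tc)\,de .$$
Let $\Sigma$ be the sum of the $aa^T$ over a basis of $\cS_{ij}$. It is positive definite on the $i$-th
copy of $\bR^k$. So $Z:f\mapsto\pr(\Sigma f)$ is a symmetric positive definite operator on each
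$\cS_{iq}$, $q\neq i$. We have obtained $\Sigma\,\pr(cde)=(Zc)\,de$. Replacing $c$ by $Z^{-1}c$, we see
that $cde=\Sigma f$ for some $f\in\cS_{ip}$, and then $\pr(cde)=Zf$. In other words,
\begin{equation}\label{eq.Psi}
cde=\Psi\big(\pr(cde)\big),\qquad\hbox{where }\Psi(f)=\Sigma\,Z^{-1}(f).
\end{equation}

The matrices $\pr(cde)$ span $\cS_{ip}$. Indeed, if $f\in\cS_{ip}$ is orthogonal to all of them, then
$\pr(fe^Td^T)=0$ for all $e$ and $d$. By~\eqref{eq.Psi} for the path $(i,p,m,l)$, we get $fe^Td^T=0$,
and $f=0$ by cancellation. So $\pr$ is a bijection from $\cS_{il}\cS_{lm}\cS_{mp}$ onto $\cS_{ip}$, with
inverse $\Psi$. In particular $\Psi$ does not depend on $j$. Since $n\geq7$, two paths of length three
from $i$ to $p$ avoid a common index $j$, so $\Psi$ does not depend on the path either. Reversing the
path shows that $\Psi(f^T)=\Psi(f)^T$.

Let $q,i,p$ be distinct, and take a path with seven indices from $q$ to $p$ whose middle index is $i$.
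If $a_1,\dots,a_6$ follow it, three applications of~\eqref{eq.assoc} give
$\pr(a_1a_2a_3)\,a_4a_5a_6=a_1a_2a_3\,\pr(a_4a_5a_6)$. That is,
\begin{equation}\label{eq.central}
g\,\Psi(f)=\Psi(g)\,f,\qquad g\in\cS_{qi},\ f\in\cS_{ip}.
\end{equation}
Multiply on the left by $g^T$ and sum over a basis of $\cS_{qi}$. We get $\Psi(f)=H_if$ for all
$f\in\cS_{ip}$ and all $p\neq q,i$, where
$$H_i=\Big(\sum g^Tg\Big)^{-1}\sum g^T\Psi(g),$$
the inverse being taken in the $i$-th diagonal block. By cancellation, $H_i$ does not depend on $q$.
The matrix $H=\sum_iH_i$ lies in the stated algebra, and $\Psi(f)=Hf$ for every off-diagonal $f$.
Equation~\eqref{eq.central} now reads $gHf=Hgf$, so that $gH=Hg$. Next
$f^TH=\Psi(f^T)=\Psi(f)^T=f^TH^T$, so that $H=H^T$.

Finally, let $v$ be an eigenvector of $H_p$, with eigenvalue $\eta$. Since the eigenvectors of $Z$ span
$\cS_{ip}$, one of them, say $f$ with eigenvalue $z>0$, satisfies $fv\neq0$. Then
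$\eta\,fv=Hfv=\Psi(f)v=z^{-1}\Sigma fv$, and so $\eta>0$.
\end{pf}

\begin{proposition}\label{prop.struct}
Under the assumptions of this section, $B$ is of Clifford type, and each $B^\alpha$ has at least two
radial variables. If a subspace $K\subset\bR^k$ is preserved by all the entries, the
decomposition~\eqref{eq.cliff} can be chosen so that $K^n\subset\bR^N$ is the sum of some of its
summands.
\end{proposition}

\begin{pf}
Set $\cT_{ij}=H^{-1/2}\cS_{ij}$ for $i\neq j$. To a walk $(i_0,\dots,i_r)$ attach the space
$\cT_{i_0i_1}\cdots\cT_{i_{r-1}i_r}$, and write $\sim$ between walks which have the same space. By
Lemma~\ref{lem.H}, $(i,l,m,p)\sim(i,p)$ for every path. For any walk $(i,j,l,m)$ and two new indices
$p,q$, we thus have
$$(i,j,l,m)\sim(i,j,p,q,l,m)\sim(i,q,l,m),$$
and in the same way $(i,j,l,m)\sim(i,j,p,m)$. So each inner index of a walk of length three can be
replaced by a new one. Replacing both, we find that $(i,j,l,m)\sim(i,m)$ as soon as $i\neq m$. In a
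longer walk, we can replace $i_1$ by an index different from $i_0,\dots,i_4$, and then shorten the
portion $(i_1,\dots,i_4)$. Every walk of odd length is therefore equivalent to an edge $(i,j)$ or to a
triangle $(i,j,l,i)$.

Let $\cT$ be the span of the products of an odd number of elements of the $\cT_{ij}$. It is stable
under transposition, satisfies $\cT^3\subset\cT$, and commutes with $H$. By the above,
$\cT=\bigoplus_{i,j}\cT_{ij}$, where $\cT_{ii}$ is spanned by the products along the triangles based at
$i$. We claim that
\begin{equation}\label{eq.V}V=H^{1/2}\,\cT^{\rm sym}.\end{equation}
Only the diagonal entries have to be checked.

By~\eqref{eq.H}, the right-hand side of~\eqref{eq.tri} is $H^{-1}(abc+c^Tb^Ta^T)\,d$. Cancelling $d$,
we get $H^{-1}(abc+(abc)^T)\in\cS_{ii}$. This proves that
$H^{1/2}\cT_{ii}^{\rm sym}\subset\cS_{ii}$.

Conversely, let $h\in\cS_{ii}$ and let $i,l,m$ be distinct. By~\eqref{eq.loop},
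$h\,\cS_{im}\subset\cS_{il}\cS_{lm}$, that is $hH^{-1/2}\cT_{im}\subset\cT_{il}\cT_{lm}$. Since
$(i,m,i,m)\sim(i,m)$, the space $\cT_{im}\cT_{mi}$ is an algebra. It contains an invertible element of
the $i$-th diagonal block, hence the identity $E_i$ of this block. Therefore
$hH^{-1/2}\in\cT_{il}\cT_{lm}\cT_{mi}\subset\cT_{ii}$. In particular $h$ commutes with $H$, and
$hH^{-1/2}$ is symmetric. This proves~\eqref{eq.V}.

Both $H$ and $\cT$ preserve $K^n$. Decompose $\bR^N$ orthogonally into irreducible $\cT$-invariant
subspaces, each contained in an eigenspace of $H$, and each contained in $K^n$ or orthogonal to it.
By Lemma~\ref{lem.wall} and~\eqref{eq.V}, $V$ is the space of the matrices
$\bigoplus_\alpha\bigoplus_jc_{\alpha j}X_\alpha$, with $X_\alpha\in\cT_\alpha^{\rm sym}$. Rescaling the
$X_\alpha$, we may assume that $\sum_jc_{\alpha j}^2=1$. Then $\|M\|^2=\sum_\alpha\tr X_\alpha^2$, and
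we have the decomposition~\eqref{eq.cliff}.

It remains to count radial variables. Let $z$ be the orthogonal projection on the sum of the
summands with a given label $\alpha$. It satisfies $z\cT\subset\cT$, and it commutes with $\cT$, hence
with the $E_i$. If $zE_i\neq0$, then $z\cT_{ij}\neq0$ for all $j\neq i$ by cancellation, and so
$zE_j\neq0$. Thus $z\cT_{ij}\neq0$ for all $i\neq j$. Take non zero $a\in z\cT_{12}$ and
$b\in z\cT_{34}$. For large $s$, the matrix $a+a^T+s(b+b^T)$ has two non zero eigenvalues of different
absolute values. So $\cT_\alpha^{\rm sym}$ has at least two radial variables.
\end{pf}

\section{Symmetric matrices with independent entries\label{sec.main}}

We now return to arbitrary covariances.

\begin{theorem}\label{thm.main}
Let $B$ be a fully coupled Brownian motion with $n\times n$ independent entries of size $k$, with
$n\geq20$. One can delete at most $100\,\delta(B)/n$ of the $n$ rows, and the corresponding columns, so
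that the remaining matrix is of Clifford type. In particular, if the spectrum of $B$ is Markov, it is
enough to delete at most $100k$ rows and columns.
\end{theorem}

\begin{pf}
Let $\widetilde B$ be the image of $B$ under the map of Lemma~\ref{lem.iso}. Since the entries are
independent, $C$ and $R$ act entry by entry. After reordering the basis, $\widetilde B$ thus has
$n\times n$ independent entries, and it is fully coupled since $R$ is invertible. Its norm is the trace
norm, so that Section~\ref{sec.gamma} applies to it. By Proposition~\ref{prop.alg} and
Lemma~\ref{lem.iso}, the gradients of its power sums and of their carr\'es du champ span at most
$\delta(B)$ dimensions at each point.

Choose a maximal family of disjoint sets of five indices which are bad for $\widetilde B$. Let $m$ be
their number, and let $\rho=n-5m$ be the number of remaining indices. Form $\lfloor\rho/2\rfloor$ pairs
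with the latter. Proposition~\ref{prop.count} gives
$$\delta(B)\geq\binom m2+m\Big\lfloor\frac\rho2\Big\rfloor\geq\frac{m(m+\rho-2)}2
=\frac{(n-\rho)(n+4\rho-10)}{50}.$$
If $\rho\leq6$, the last numerator equals $n(n-10)+\rho(3n+10-4\rho)\geq n^2/2$. Then
$100\,\delta(B)/n\geq n$, and we may delete all the rows.

If $\rho\geq7$, we get $n-\rho\leq50\,\delta(B)/n$. Delete these $n-\rho$ indices. By maximality, every
set of five remaining indices is good. By Proposition~\ref{prop.struct}, the remaining submatrix of
$\widetilde B$ is of Clifford type, with a decomposition which is compatible with its direct summand
coming from one copy of $\varepsilon B$. So the remaining submatrix of $B$ is of Clifford type.
\end{pf}

\begin{remark}
The order $\delta(B)/n$ cannot be improved. Take Dyson's Brownian motion on $\Sym_n$, with $k=1$, and
set its first $d$ diagonal entries equal to zero, where $1\leq d\leq n-2$. Its law is invariant under
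$O(n-d)$, so its orbit under this group is a Markov process. Diagonalizing the lower block, we see that
a generic orbit is described by at most $n(d+1)$ coordinates. Hence $\delta(B)\leq2nd$.

On the other hand, consider a principal submatrix of size at least three which keeps one of the first
$d$ indices. The corresponding space acts irreducibly, and it is not stable under $X\mapsto X^3$, as
one sees when all the off-diagonal entries are $1$. So it is not of Clifford type, and $d$ rows have to
be deleted.
\end{remark}

For exchangeable entries, no row is exceptional.

\begin{theorem}\label{thm.dicho}
Let $B$ be a fully coupled, exchangeable Brownian motion with $n\times n$ independent entries of size
$k$.
\begin{enumerate}
\item If $B$ is of Clifford type, then $\delta(B)\leq nk$. If it is not, then
$$\delta(B)\geq\binom{\lfloor n/5\rfloor}{2}.$$
\item Suppose that $n\geq50k+13$. The spectrum of $B$ is Markov if and only if $B$ has a
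decomposition~\eqref{eq.cliff} in which each $B^\alpha$ has at least two radial variables and which
satisfies conditions (i) and (ii) of Proposition~\ref{prop.sums}. In particular, if $V$ acts
irreducibly on $\bR^N$, the spectrum is Markov if and only if $B$ is, in some orthonormal basis, a
multiple of an Altland--Zirnbauer Brownian motion.
\end{enumerate}
\end{theorem}

\begin{pf}
The upper bound is in Proposition~\ref{prop.sums}. Suppose that
$\delta(B)<\binom{\lfloor n/5\rfloor}2$, which forces $n\geq10$. The operator $R$ commutes with
permutations, so $\widetilde B$ is exchangeable, and its sets of five indices are all good or all bad.
Proposition~\ref{prop.count}, with $m=r=\lfloor n/5\rfloor$, excludes the second case. By
Proposition~\ref{prop.struct}, $B$ is then of Clifford type, and each $B^\alpha$ has at least two radial
variables. This proves the first point.

For $n\geq50k+13$, one has $\binom{\lfloor n/5\rfloor}2\geq(n-4)(n-9)/50>nk$. A Markov spectrum thus
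puts us in the situation just described, and the second point follows from
Proposition~\ref{prop.sums}.
\end{pf}

We can now say how the Markov property depends on the algebra in the setting of \cite{BZ}. Let
$\mathbb A$ be a real unital algebra of dimension $k$, not necessarily associative, with a scalar
product for which the space $\cS$ of the left multiplications $L_a:x\mapsto ax$ is stable under
transposition. This is the case for the Clifford algebras, and for the Cayley--Dickson algebras, where
$L_a^T=L_{\bar a}$.

\begin{corollary}\label{cor.alg}
Let $B$ be an exchangeable Brownian motion with independent entries, such that $\cS_{ij}=\cS$ for all
$i\neq j$, the covariances being otherwise arbitrary. If $\mathbb A$ is not associative, then
$\delta(B)\geq\binom{\lfloor n/5\rfloor}2$.
\end{corollary}

\begin{pf}
Since $\Id\in\cS$, $B$ is fully coupled. If the bound fails, then, as in the previous proof,
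Lemma~\ref{lem.H} applies to $\widetilde B$. The product of three of its entry spaces along a path has
therefore dimension $k$. Restricting to a direct summand, we get $\dim\cS^3\leq k=\dim\cS$. But
$\cS\subset\cS^2\subset\cS^3$, so $\cS^2=\cS$. Thus $L_aL_b=L_c$ for some $c$, and evaluation at the
unit gives $c=ab$. This is associativity.
\end{pf}

\begin{remark}
The lower bound on $n$ in the second point of Theorem~\ref{thm.dicho} has to depend on $k$. Fix
$n\geq2$, and let $X,Y$ be two independent Dyson Brownian motions on $\Sym_n$. For $a,b\in\Sym_n$,
$$\tr(X\otimes a+Y\otimes b)^j=\sum_w\tr w(X,Y)\,\tr w(a,b),$$
where $w$ runs over the words of length $j$. Suppose that $(X,Y)$ and $(X',Y')$ give the same values
for all $j$ and all $(a,b)$. Taking for $(a,b)$ each of these two pairs, we get
$\sum_w(\tr w(X,Y)-\tr w(X',Y'))^2=0$. The two pairs are then conjugate under $O(n)$, see
\cite{Procesi}. By Hilbert's basis theorem, finitely many $(a,b)$ are enough, and we may take each $a$
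invertible and include $(\Id,0)$ and $(\Id,\Id)$.

Assembling the matrices $X\otimes a+Y\otimes b$ as in~\eqref{eq.digits}, we obtain a fully coupled,
exchangeable Brownian motion with independent entries. Its spectrum is equivalent to the $O(n)$-orbit
of $(X,Y)$, so it is Markov. It is not of Clifford type. Otherwise, a linear space of commuting
matrices would meet every orbit. Such a space has dimension at most $2n$, and
$2n+\dim O(n)<n(n+1)=\dim V$.
\end{remark}

\section{The images of the Euclidean Laplacian which are spectra\label{sec.univ}}

We finally drop all assumptions on the entries. Let $E$ be a Euclidean space, with standard Brownian
motion $(B_t)$, and let $A:E\to\Sym_N$ be linear and injective. We say that $A$ has an \emph{autonomous
spectrum} if the law of the spectral process of $A(x+B_t)$ depends on $x\in E$ only through the
spectrum of $A(x)$. The spectrum is then Markov from every starting point. The \emph{isospectral
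partition} of $A$ is the partition of $E$ according to the spectrum of $A(x)$.

Following Mendes and Radeschi \cite{MR1}, a \emph{Laplacian algebra} is an algebra $\cA$ of polynomials
on $E$ which contains $\|x\|^2$ and is stable under $\Delta$. Two points are in the same \emph{level
set} of $\cA$ if every $f\in\cA$ takes the same value at both.

\begin{theorem}\label{thm.univ}
A partition of $E$ is the isospectral partition of a linear injection $A:E\to\Sym_N$ with autonomous
spectrum, for some $N$, if and only if it is the partition into the level sets of a Laplacian algebra.
One may then choose $A$ such that $\tr A(x)^2=\|x\|^2$.
\end{theorem}

\begin{pf}
Suppose that $A$ has an autonomous spectrum, and let $\cA$ be the algebra of the polynomials which are
constant on the isospectral classes. It contains the $p_j\circ A$, so its level sets are these classes.
The spectrum of $A(x)$ is a continuous and proper function of $x$, so each $f\in\cA$ is a continuous
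function of the spectrum. Then $\bE f(x+B_t)$ is constant on the classes, and so is its derivative
$\frac12\Delta f$ at $t=0$. Thus $\cA$ is stable under $\Delta$, and it contains $\|x\|^2$ by
Lemma~\ref{lem.iso}.

Conversely, let $\cA$ be a Laplacian algebra. It is stable under the Euler operator
$\frac12\Gamma(\|x\|^2,\cdot)$, hence graded. The harmonic components of a homogeneous polynomial $f$
are linear combinations of the $\|x\|^{2i}\Delta^jf$. So $\cA$ is generated by $\|x\|^2$ and by
homogeneous harmonic polynomials. Apply Hilbert's basis theorem to the ideal generated by the
differences $f(x)-f(y)$ of these generators. We find homogeneous $f_1,\dots,f_r\in\cA$, of degrees
$d_i\geq1$, which together with $\|x\|^2$ have the same level sets as $\cA$.

As in \cite{MR1}, we use that $\cA$ is stable under the iterated carr\'es du champ
$$\Gamma_l(f,h)=\sum_{i_1,\dots,i_l}\partial_{i_1}\cdots\partial_{i_l}f\;
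\partial_{i_1}\cdots\partial_{i_l}h .$$
Indeed $\Gamma_0(f,h)=fh$ and
$2\Gamma_{l+1}(f,h)=\Delta\Gamma_l(f,h)-\Gamma_l(\Delta f,h)-\Gamma_l(f,\Delta h)$.

Endow the polynomials on $E$ with the Fischer product $(f,h)=(f(\partial)h)(0)$. For $x\in E$, the
derivative $\partial_x$ and the multiplication $\ell_x$ by $\langle x,\cdot\rangle$ are adjoint, and
$\partial_x\ell_x-\ell_x\partial_x=\|x\|^2$. Let $\cH$ be the space of polynomials of degree at most
$d=\max(1,d_1,\dots,d_r)$, and let $\Phi(x)$ be the compression of $\partial_x+\ell_x$ to $\cH$. It is a
symmetric operator, linear in $x$. By equivariance under $O(E)$, the coefficients of
$\det(z-\Phi(x))$ are polynomials in $\|x\|^2$, and $\tr\Phi(x)^2$ is a positive multiple of $\|x\|^2$.
We claim that
\begin{equation}\label{eq.moments}
x\mapsto\big(\Phi(x)^jf,h\big)\quad\hbox{belongs to }\cA,\qquad f,h\in\cA\cap\cH,\ j\geq0 .
\end{equation}
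We may take $f$ and $h$ homogeneous. Expand $\Phi(x)^jf$ into words in $\partial_x$ and $\ell_x$. The
only effect of the compression is to discard the words along which the degree exceeds $d$. In the other
words, move the letters $\ell_x$ to the left by the commutation relation. We obtain a linear
combination of terms $\|x\|^{2i}(\partial_x^uf,\partial_x^vh)$. Such a term vanishes unless
$\deg f-u=\deg h-v=l\geq0$. In that case, $\partial_x^uf/u!$ is the part of degree $l$ in $y$ of
$f(x+y)$, and Taylor's formula gives
$$(\partial_x^uf,\partial_x^vh)=\frac{u!\,v!}{l!}\,\Gamma_l(f,h)(x).$$
This proves~\eqref{eq.moments}.

For a unit vector $w\in\cA\cap\cH$, let $\Phi_w(x)$ be the compression of $\Phi(x)$ to $w^\perp$. By
Cramer's rule, for large $z$,
\begin{equation}\label{eq.cramer}
\det(z-\Phi_w(x))=\det(z-\Phi(x))\sum_{j\geq0}z^{-j-1}\big(\Phi(x)^jw,w\big).
\end{equation}
So the coefficients of the characteristic polynomial of $\Phi_w(x)$ are in $\cA$. Normalize the $f_i$
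by $(f_i,f_i)=1$ and set $w_i^\pm=(1\pm f_i)/\sqrt2$. Then
$$\big(\Phi(x)^{d_i}w_i^+,w_i^+\big)-\big(\Phi(x)^{d_i}w_i^-,w_i^-\big)
=2\big(\Phi(x)^{d_i}f_i,1\big)=2\,d_i!\,f_i(x).$$
By~\eqref{eq.cramer}, the spectra of $\Phi(x)$ and of the $2r$ operators $\Phi_{w_i^\pm}(x)$ therefore
determine $\|x\|^2$ and all the $f_i(x)$. Let $A(x)$ be their direct sum, with multiplicities as
in~\eqref{eq.digits}. Its power sums are in $\cA$, and its isospectral classes are the level sets of
$\cA$. Applying Lemma~\ref{lem.iso}, we keep these two properties and obtain $\tr A(x)^2=\|x\|^2$.

It remains to check that the spectrum is autonomous. The heat semigroup preserves $\cA$. So, for
$g_1,\dots,g_m\in\cA$ and $t_1<\dots<t_m$, the function $x\mapsto\bE\prod_ug_u(x+B_{t_u})$ is in
$\cA$. List the eigenvalues of each $A(x+B_{t_u})$ in an independent, uniformly random order. All the
joint moments of the resulting random vector then depend only on the level set of $x$. This vector has
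Gaussian tails, so its moments determine its law.
\end{pf}

A \emph{manifold submetry} of the unit sphere of $E$ amounts to a partition of this sphere into closed,
possibly disconnected, smooth submanifolds, called the fibres, which are pairwise equidistant. The
orbits of a closed subgroup of $O(E)$ give an example, and so does any singular Riemannian foliation
with closed leaves. Extending a result of Lytchak and Radeschi \cite{LR}, Mendes and Radeschi
\cite{MR1,MR2} proved that these partitions are exactly the partitions of the sphere into the level
sets of a Laplacian algebra. Theorem~\ref{thm.univ} may thus be restated as follows.

\begin{corollary}\label{cor.fol}
If $A$ has an autonomous spectrum, its isospectral classes in the unit sphere of $E$ are the fibres of
a manifold submetry. Conversely, for every manifold submetry of this sphere, there is an isometric
linear map $A:E\to\Sym_N$ with autonomous spectrum, for some $N$, such that two unit vectors $x,y$ lie
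in the same fibre if and only if $A(x)$ and $A(y)$ are conjugate.
\end{corollary}

\begin{remark}
Clifford algebras appear here a second time. Let $P_0,\dots,P_m$ be anticommuting symmetric
involutions of $E$, and let $f(x)=\sum_i\langle P_ix,x\rangle^2$. Then $\Gamma(f,f)=16\|x\|^2f$, and for
$m\geq1$ one has $\Delta f=8(m+1)\|x\|^2$. So $\|x\|^2$ and $f$ generate a Laplacian algebra. Its
regular level sets are the isoparametric hypersurfaces of Ferus, Karcher and M\"unzner \cite{FKM}, and
infinitely many of these families are not homogeneous; see Radeschi \cite{Radeschi} for examples of
higher codimension. Corollary~\ref{cor.fol} turns each of them into a matrix Brownian motion whose
spectrum is Markov, although no group of isometries of $E$ has the isospectral classes as its orbits.
It also shows that a list of all the autonomous spectra, with no assumption on the entries, would
contain a classification of the singular Riemannian foliations of spheres with closed leaves. We do
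not attempt such a list.
\end{remark}

\end{document}
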